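\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\dist}{dist}

\title{Optimal Error Bounds for Reformulations of a Sweeping Process\\ by State and Mixed Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a controlled sweeping process over a smooth compact convex set, with a regular mixed constraint that keeps the controls bounded. Cortez, Khalil and Sol\'is rewrite the sweeping term as a non-regular mixed constraint, and ask for constraint qualifications that exclude the resulting purely finitely additive multipliers. We determine the best error bound that any exact reformulation with Lipschitz data and finitely many auxiliary variables can have. Suppose that, at a boundary point reached before the final time, the drift can point both inwards and outwards. Measure the violation of state constraints uniformly and that of mixed constraints in $L^p$. For state constraints of class $C^{1,\beta}$, the optimal H\"older exponent is then $1/(1+\min\{\beta,1/p\})$. For finite $p$, no reformulation with directionally differentiable state constraints has a linear error bound. Nevertheless, we construct a reformulation with a linear bound for $p=1$. It has three auxiliary states, one Lipschitz state constraint, and no new mixed constraint.
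\end{abstract}

\section{Introduction}

This paper determines how accurately a sweeping process can be represented by an ordinary constrained control system. The setting is the problem of \citet{CKS}:
\begin{align*}
(P)\quad\text{Minimize}\quad & g(x(1))\\
\text{s.t.}\quad & \dot x(t)\in f(x(t),u(t))-N_C(x(t))\quad\text{a.e. on }[0,1],\\
& x(0)\in C_0\subset C,\\
& h(x(t),u(t))\le0\quad\text{a.e. on }[0,1].
\end{align*}
The state lies in $\R^n$, the control lies in $\R^m$, and $h$ is scalar. The sweeping set is $C=\{x:\psi(x)\le0\}$, with $\psi$ smooth and convex, and $N_C$ is its normal cone.

One of the two approaches in that paper treats the size of the normal reaction as a new control $v\ge0$:
\begin{equation}\label{eq:dyn}
\dot x=f(x,u)-v\nabla\psi(x),
\end{equation}
subject to $\psi(x)\le0$ and $v\psi(x)=0$. The last constraint is non-regular even when $h$ is regular. The optimality conditions obtained from it contain purely finitely additive set functions, called pure charges, and no maximum condition. The authors propose to look for constraint qualifications that remove the charges.

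We ask how much can be gained by changing the reformulation itself. We compare reformulations through their \emph{error bounds}, which estimate the distance to the true sweeping processes by a power of the constraint violation. A linear error bound is the constraint qualification that makes the penalization of this violation exact for every Lipschitz cost \citep[cf.][]{Clarke}. The norm used for the mixed constraint matters. An $L^p$ penalty with $p<\infty$ has integrable subgradients, whereas those of an $L^\infty$ penalty may be pure charges.

Multiplier rules for non-regular mixed constraints were given by \citet{BdP} in terms of charges and by \citet{DO} in terms of measures. \citet{BC} recently found conditions that exclude degeneracy, or the charge, for a single non-regular inequality. \citet{GY} use pointwise error bounds as qualifications for control problems with complementarity constraints. The difference between $L^p$ and $L^\infty$ penalties for pure state constraints is studied by \citet{Dol}. In finite dimensions, square-root error bounds for complementarity constraints, and the advantage of the minimum over the product, are classical \citep{LPR}.

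Several ways of removing the normal cone from the process of \citet{Moreau} are also known. The exponential penalty of \citet{dPFS} gives ordinary control systems, but is exact only in the limit. The reduction of \citet{HJT} is exact, but its right-hand side is not Lipschitz. Complementarity forms are used numerically by \citet{PND}, and \citet{GV} give a variational characterization of Brezis--Ekeland--Nayroles type. Each of these works concerns a particular representation. We know of no earlier lower bound that covers all reformulations.

Our results are as follows. The lower bounds require a boundary point, reached before time $1$, at which the drift can point both inwards and outwards.
\begin{itemize}
\item No non-regular mixed constraint is needed. With three auxiliary states, the sweeping law can be encoded in one Lipschitz state constraint, and the resulting system has a linear error bound in $L^1$ (Theorem~\ref{th:comb}).
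\item No reformulation with directionally differentiable state constraints has a linear error bound in $L^p$ for $p<\infty$, whatever its mixed constraints (Theorem~\ref{th:lower}).
\item With $C^{1,\beta}$ state constraints, the best exponent in $L^p$ is exactly $1/(1+\min\{\beta,1/p\})$. The constraint $v\psi(x)=0$, with bounded controls, gives the exponent $1/2$ for every $p$ (Theorem~\ref{th:explicit} and Corollary~\ref{cor:best}).
\end{itemize}

Section~\ref{sec:ass} lists the assumptions. Section~\ref{sec:reg} presents the construction, and Section~\ref{sec:nonreg} the lower bounds. The proofs occupy Sections~\ref{sec:pf1} and~\ref{sec:pf2}, and we close with some open questions.

\medskip\noindent\textbf{Notation.} We write $r^+=\max\{r,0\}$, $\|\cdot\|_C$ for the uniform norm on $[0,1]$, and $|E|$ for the Lebesgue measure of $E\subset\R$. A function is $C^{1,\beta}$, $0<\beta\le1$, if its gradient is locally $\beta$-H\"older. The constant $K$ may change from line to line.

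\section{Assumptions}\label{sec:ass}

Put $\Omega(x):=\{u:h(x,u)\le0\}$. A pair $(x,u)$ satisfying the constraints of $(P)$ is called an \emph{admissible process}.
\begin{itemize}
\item[H1] $f$ is continuously differentiable and $|f|\le M$.
\item[H2] $\psi$ is convex and of class $C^2$, $\psi(0)<0$, and $\psi(x)\to\infty$ as $|x|\to\infty$.
\item[H3] $h$ is continuously differentiable and regular, that is, $\nabla_uh\ne0$ wherever $h=0$. The sets $\Omega(x)$ are nonempty and lie in the interior of a fixed closed ball $U$.
\item[H4] $C_0\subset C$ is nonempty and closed, and $g$ is Lipschitz.
\item[H5] Some admissible process passes, at a time $\tau<1$, through a point $\xi\in\partial C$ for which there are $u_+,u_-$ with $h(\xi,u_\pm)<0$ and
\[
\langle\nabla\psi(\xi),f(\xi,u_-)\rangle<0<\langle\nabla\psi(\xi),f(\xi,u_+)\rangle .
\]
\end{itemize}
Assumption H5 is used only for lower bounds. Unlike \citet{CKS}, we assume that $h$ bounds the controls, and we do not assume convex velocity sets.

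After multiplying $\psi$ by a constant, we may suppose that $|\nabla\psi|>\max\{1,M\}$ on $\partial C$. Set
\[
B:=\{\psi\le1\},\qquad \Lambda:=\max_B|\nabla\psi|\,(M+|\nabla\psi|)\ge1 .
\]
Then $t\mapsto\psi(x(t))$ is $\Lambda$-Lipschitz along every solution of \eqref{eq:dyn} in $B$ with $0\le v\le1$.

We use the following standard fact \citep{ET}. If $\Phi(t,x)$ is bounded, measurable in $t$, and uniformly Lipschitz in $x\in C$, then $\dot x\in\Phi(t,x)-N_C(x)$ has a unique absolutely continuous solution from each initial point in $C$. If $|\Phi|\le M$, this solution satisfies $\dot x=\Phi-v\nabla\psi(x)$ with $0\le v\le1$, $v\psi(x)=0$ and $|\dot x|\le2M$. Indeed, $\psi(x)$ has derivative zero at almost every contact time, where therefore $v=\langle\nabla\psi,\Phi\rangle/|\nabla\psi|^2$.

By H3, each $x\in C$ has a control with $h(x,u)<0$. By compactness, this control can be chosen to work on a ball of fixed radius about $x$. Hence, from any time and any point of $C$, the sweeping process can be \emph{continued} up to time $1$ with a piecewise constant control satisfying $h\le0$.

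\section{Reformulations with regular mixed constraints}\label{sec:reg}

Consider a system with state $z=(x,y)$ and control $w=(u,a)$, where $y$ and $a$ are auxiliary variables of any finite dimension:
\begin{align}
&\dot z=F(z,w),\qquad w\in W\quad\text{a.e.},\label{eq:arc}\\
&G(z,w)\le0\ \text{ a.e.},\qquad \varphi(z(t))\le0\ \text{ for all }t,\qquad e(z(0),z(1))\le0 .\label{eq:con}
\end{align}
The set $W$ is closed, and $\varphi$ and $e$ are locally Lipschitz. The maps $F$ and $G$ are continuous, and Lipschitz in $z$ uniformly on bounded sets of $(z,w)$. Taking $G,\varphi,e$ scalar loses nothing, since finitely many inequalities and equalities can be merged by a maximum. Time may be included among the states.

\begin{definition}[Reformulation]
An \emph{arc} is a solution $(z,w)$ of \eqref{eq:arc} on $[0,1]$ with $w\in L^\infty$. Its \emph{trace} is $(x,u)$. An arc is \emph{feasible} if it satisfies \eqref{eq:con}, and it is then called a \emph{lift} of its trace. The system is a \emph{reformulation} if the traces of its feasible arcs are exactly the admissible processes.
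\end{definition}

\begin{definition}[Order]
For $1\le p\le\infty$, the \emph{residual} and the \emph{error} of an arc are
\begin{align*}
R_p(z,w)&:=\|G(z,w)^+\|_{L^p}+\|\varphi(z)^+\|_C+e(z(0),z(1))^+,\\
D(x,u)&:=\inf\big\{\|x-\bar x\|_C+\|u-\bar u\|_{L^1}:(\bar x,\bar u)\text{ admissible}\big\}.
\end{align*}
A reformulation has \emph{order $\alpha>0$ in $L^p$} if there are $K,\rho_0>0$ such that $D\le KR_p^{\alpha}$ for all arcs with $R_p\le\rho_0$.
\end{definition}

Since $R_1\le R_p$, order $\alpha$ in $L^1$ implies order $\alpha$ in every $L^p$.

Our construction uses the function
\[
\kappa(r,s):=\sup_{j\in\Z}\ \min\big\{(r-2^j)^+,\ \dist(s,2^j\Z)\big\}.
\]
It is $1$-Lipschitz in each variable, and $0\le\kappa(r,s)\le r^+$. Its zero set is a comb: the half-plane $r\le0$, together with a tooth at every dyadic rational $s$. Put $\theta:=1/(8\Lambda)$ and define the system $(S)$, with state $(x,y_1,y_2,y_3)$ and control $(u,v,a_1,a_2,a_3)$, by
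\begin{align*}
&\dot x=f(x,u)-v\nabla\psi(x),\qquad \dot y_i=a_i\quad(i=1,2,3),\\
&W=\{u\in U,\ \ 0\le v\le1,\ \ v\le a_1\le3,\ \ v\le a_2\le3,\ \ |a_3|\le1\},\\
&G=h(x,u),\qquad e=\dist(x(0),C_0),\\
&\varphi=\max\big\{\psi(x),\ \kappa(y_3,y_1),\ \kappa(-y_3,y_2),\ \kappa\big(-\theta\psi(x)-|y_3|,\ y_1+y_2+y_3\big)\big\}.
\end{align*}
The control set is compact and convex, and the only mixed constraint is the regular one already present in $(P)$.

\begin{theorem}\label{th:comb}
Assume H1--H4.
\begin{itemize}
\item[1.] $(S)$ is a reformulation, and there is $K$ such that $D\le KR_1$ for every arc of $(S)$.
\item[2.] For each $\beta\in(0,1]$, the function $\varphi$ can be replaced by a $C^{1,\beta}$ function so that the system remains a reformulation and has order $1/(1+\beta)$ in $L^1$.
\end{itemize}
\end{theorem}

The proof is given in Section~\ref{sec:pf1}.

\begin{remark}\label{rem:comb}
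\leavevmode
\begin{itemize}
\item Since $\dot y_1,\dot y_2\ge v$, the reaction vanishes whenever one of these states is trapped on a tooth. The sign of $y_3$ selects the trapped state, while the other is free to move to its next tooth. Each exchange of roles could hide a reaction as large as the residual. The last entry of $\varphi$ allows only one exchange per excursion from the boundary, so that these errors cannot accumulate.
\item Let $J$ be a Lipschitz functional on $C([0,1];\R^n)\times L^1$, such as $g(x(1))$, and let $J^*$ be its infimum over admissible processes. By part 1, $J+K_0R_1\ge J^*$ on all arcs, for some $K_0$. For $K>K_0$, the minimizers of $J+KR_1$ over all arcs are therefore exactly the lifts of the admissible minimizers of $J$. In particular, $(P)$ is equivalent to a Lipschitz minimax control problem whose only constraint is $w\in W$.
\end{itemize}
\end{remark}

\section{Reformulations with non-regular mixed constraints}\label{sec:nonreg}

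We now allow arbitrary mixed constraints and ask whether they can replace the comb.

\begin{theorem}\label{th:lower}
Assume H1--H5. There are an admissible process, a number $c>0$ and a sequence $\delta_k\downarrow0$ with the following property. For every reformulation and every lift $(z,w)$ of this process, there are a constant $K$ and arcs $(z_k,w_k)$ such that, for large $k$:
\begin{itemize}
\item[a)] $\|z_k-z\|_C+\|w_k-w\|_{L^1}\le K\delta_k$ and $D(x_k,u_k)\ge c\delta_k$;
\item[b)] $G(z_k,w_k)\le K\delta_k$ a.e. on $[\tau,\tau+\delta_k]$, and $G(z_k,w_k)\le K\delta_k^2$ a.e. elsewhere;
\item[c)] $e(z_k(0),z_k(1))\le K\delta_k^2$;
\item[d)] $\|\varphi(z_k)^+\|_C=O(\delta_k)$. This improves to $o(\delta_k)$ if $\varphi$ is directionally differentiable, and to $O(\delta_k^{1+\beta})$ if $\varphi$ is a maximum of finitely many $C^{1,\beta}$ functions.
\end{itemize}
In particular, if $p<\infty$, no reformulation with directionally differentiable $\varphi$ has order $1$ in $L^p$.
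\end{theorem}

Directional differentiability means here that all one-sided directional derivatives exist. It holds for $C^1$, convex, and locally Lipschitz semialgebraic functions, and it is preserved by finite sums, differences, maxima and minima. None of these can therefore give a linear error bound in $L^1$, however many auxiliary variables are used.

Next we consider two reformulations without auxiliary states. Both have dynamics \eqref{eq:dyn}, with $u\in U$, $v\in[0,1]$, $\varphi=\psi$ and $e=\dist(x(0),C_0)$. Their mixed constraints are
\begin{align*}
(S_0)\qquad &G=\max\{h(x,u),\ |v\psi(x)|\},\\
(S_1)\qquad &G=\max\{h(x,u),\ av-(1-a)\psi(x)\},\qquad a\in[0,1].
\end{align*}
System $(S_0)$ is that of \citet{CKS}, with bounded controls. System $(S_1)$ uses the familiar device of writing $\min\{v,-\psi\}$ as a minimum of convex combinations.

\begin{theorem}\label{th:explicit}
Assume H1--H4 and let $1\le p\le\infty$. In $L^p$, the reformulation $(S_0)$ has order $1/2$, and $(S_1)$ has order $1/(1+1/p)$. If H5 also holds, $(S_0)$ has no order larger than $1/2$.
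\end{theorem}

\begin{corollary}\label{cor:best}
Assume H1--H5, and let $1\le p\le\infty$ and $0<\beta\le1$. Among all reformulations in which $\varphi$ is a maximum of finitely many $C^{1,\beta}$ functions, the largest order in $L^p$ is
\[
\frac1{1+\min\{\beta,1/p\}} .
\]
Among all reformulations, the largest order in $L^p$ is $1$.
\end{corollary}

\begin{proof}
The arcs of Theorem~\ref{th:lower} have $D\ge c\delta_k$. Their residual is $O(\delta_k^{1+1/p}+\delta_k^{1+\beta})$ in the first case and $O(\delta_k)$ in the second. This excludes larger orders. The stated orders are attained in Theorems~\ref{th:comb} and~\ref{th:explicit}.
\end{proof}

The obstruction is already visible in one scalar problem with an affine cost. Let $u^*=-1$ on the left half, and $u^*=1$ on the right half, of each interval $T_j:=(\frac1{j+1},\frac1j)$, $j\ge1$. Consider
\begin{align*}
(E)\quad\text{Minimize}\quad & J(x,u):=x(1)+2\int_0^1\big(1-u^*(t)u(t)\big)\,dt\\
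\text{s.t.}\quad & \dot x\in u-N_{[-1,1]}(x),\qquad x(0)=1,\qquad u^2-1\le0 .
\end{align*}
Its constraints satisfy our assumptions once the drift is smoothly truncated for $|u|>1$.

\begin{theorem}\label{th:example}
Problem $(E)$ has value $1$ and the unique optimal control $u^*$. Take any reformulation of its constraints in which $\varphi$ is a maximum of finitely many $C^1$ functions, and in which lifts of all admissible processes can be chosen uniformly bounded. Then, for every nonnegative $\nu\in L^1$ and every $K>0$, some arc satisfies
\[
J(x,u)+\int_0^1\nu\,G(z,w)^+\,dt+K\big(\|\varphi(z)^+\|_C+e(z(0),z(1))^+\big)<1 .
\]
\end{theorem}

\begin{remark}
\leavevmode
\begin{itemize}
\item In these reformulations of $(E)$, no integrable weight on the mixed constraint gives an exact penalty. In $(S)$ a constant weight does, by Remark~\ref{rem:comb}.
\item No such statement can hold for a fixed terminal cost. One could add the valid endpoint inequality $g(x(1))\ge\inf(P)$ and make the penalty exact trivially.
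\item Our lower bounds concern error bounds and exact penalties. They do not say that every individual problem lacks multipliers without charges.
\end{itemize}
\end{remark}

\section{Proof of Theorem~\ref{th:comb}}\label{sec:pf1}

There are four steps. The first reduces the error bound to an estimate on single excursions from the boundary. It uses an approximate form of the reflection formula of \citet{Sk}.

\subsection*{1) A stability estimate}

\begin{lemma}\label{lem:stab}
Assume H1--H4. There are $K,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, and let $(x,u,v)$ solve \eqref{eq:dyn} with $u\in U$ and $0\le v\le1$. Suppose that
\begin{itemize}
\item[(i)] $\max_t\psi(x(t))$, $\dist(x(0),C_0)$ and $\|h(x,u)^+\|_{L^1}$ are at most $\varepsilon$;
\item[(ii)] $\int_Iv\,dt\le\varepsilon$ for every interval $I$ on which $\psi(x)<-\varepsilon$.
\end{itemize}
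Then $D(x,u)\le K\varepsilon$.
\end{lemma}

\begin{proof}
Choose $d_0\in(0,1]$ with $|\nabla\psi|>1$ on $\{|\psi|\le d_0\}$, and take $\varepsilon_0\le d_0/2$. In particular, $x$ stays in $B$.

\emph{The comparison process.} By H3 and compactness, there are $r,c\in(0,1]$ such that, for $(x,u)\in B\times U$ with $|h(x,u)|\le r$, the vector $\omega=\nabla_uh/|\nabla_uh|$ is defined and
\begin{equation}\label{eq:desc}
h(x,u-s\omega)\le h(x,u)-cs\qquad(0\le s\le r).
\end{equation}
It follows that $\dist(u,\Omega(x))\le Kh(x,u)^+$ on $B\times U$. Indeed, take $s=h/c$ if $0<h\le cr$, and use $\emptyset\ne\Omega(x)\subset U$ if $h>cr$. A measurable nearest-point selection thus gives $u_1(t)\in\Omega(x(t))$ with $\|u_1-u\|_{L^1}\le K\varepsilon$.

Let $\omega(t)$ be the above unit vector at $(x(t),u_1(t))$ if $h(x(t),u_1(t))\ge-r$, and let $\omega(t)=0$ otherwise. Let $K_1$ be a Lipschitz constant of $h$ in $x\in B$, valid for all controls within distance $1$ of $U$. Define the feedback
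\[
\mu(t,x'):=u_1(t)-\min\{r,\ K_1|x'-x(t)|/c\}\,\omega(t).
\]
Then
\begin{equation}\label{eq:feed}
h(x',\mu(t,x'))\le0\qquad\text{if }x'\in C\text{ and }K_1|x'-x(t)|\le cr .
\end{equation}
This follows from \eqref{eq:desc} when $\omega(t)\ne0$, and from $h(x(t),u_1(t))<-r$ otherwise.

Let $\bar x$ solve the sweeping process with drift $f(x',\mu(t,x'))$, starting at a point of $C_0$ nearest to $x(0)$. Let $\bar v$ be its reaction, and put $\bar u(t)=\mu(t,\bar x(t))$. We have
\begin{equation}\label{eq:ubar}
|u-\bar u|\le|u-u_1|+K|x-\bar x| .
\end{equation}

\emph{The accumulated reaction.} Set
\[
L(t):=\int_0^tv\,\max\{1,|\nabla\psi(x)|^2\}\,ds,\qquad b:=\psi(x)+L,
\]
and define $\bar L,\bar b$ in the same way from $(\bar x,\bar v)$. We claim that
\begin{equation}\label{eq:sk}
\Big|L(t)-\max_{s\le t}b(s)^+\Big|\le K\varepsilon,\qquad \bar L(t)=\max_{s\le t}\bar b(s)^+ .
\end{equation}
For $s\le t$ we have $b(s)^+\le L(t)+\varepsilon$. Conversely, let $s$ be the last time in $[0,t]$ with $\psi(x(s))\ge-\varepsilon$. By (ii), $L(t)\le L(s)+K\varepsilon\le b(s)+\varepsilon+K\varepsilon$. If there is no such time, (ii) gives $L(t)\le K\varepsilon$. The same argument with $\varepsilon=0$ applies to $\bar L$. This proves \eqref{eq:sk}.

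Next,
\[
\dot b=\langle\nabla\psi(x),f(x,u)\rangle+v\big(1-|\nabla\psi(x)|^2\big)^+,\qquad
\dot{\bar b}=\langle\nabla\psi(\bar x),f(\bar x,\bar u)\rangle .
\]
The last term of $\dot b$ vanishes unless $\psi(x)<-d_0$. A component of $\{t:\psi(x(t))<-\varepsilon\}$ containing such a time has length at least $d_0/(2\Lambda)$. There are at most $2\Lambda/d_0$ of these components, so by (ii) the term has integral at most $K\varepsilon$. Write $X(t):=\max_{s\le t}|x(s)-\bar x(s)|$. From \eqref{eq:ubar} and \eqref{eq:sk} we obtain
\begin{equation}\label{eq:LL}
\max_{s\le t}|L(s)-\bar L(s)|\le K\varepsilon+K\int_0^tX\,ds .
\end{equation}

\emph{The state.} The field $\Gamma:=\nabla\psi/\max\{1,|\nabla\psi|^2\}$ is Lipschitz on $B$, and
\[
\dot x-\dot{\bar x}=f(x,u)-f(\bar x,\bar u)-\big(\Gamma(x)-\Gamma(\bar x)\big)\dot{\bar L}-\Gamma(x)\big(\dot L-\dot{\bar L}\big).
\]
The functions $\bar L$ and $\Gamma(x(\cdot))$ have uniformly bounded Lipschitz constants. Integrating the last term by parts and using \eqref{eq:ubar} and \eqref{eq:LL}, we get $X(t)\le K\varepsilon+K\int_0^tX\,ds$. Gronwall's lemma gives $X(1)\le K\varepsilon$. If $\varepsilon_0$ is small enough, \eqref{eq:feed} shows that $(\bar x,\bar u)$ is admissible. Finally, \eqref{eq:ubar} gives $\|u-\bar u\|_{L^1}\le K\varepsilon$.
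\end{proof}

\subsection*{2) The linear error bound}

We first record the trapping property of the comb. If $\rho>0$ and $r(\cdot),s(\cdot)$ are continuous on an interval, then
\begin{equation}\label{eq:lock}
\kappa(r,s)\le\rho\ \text{ and }\ r>5\rho\ \text{ throughout}\quad\Longrightarrow\quad \sup s-\inf s\le2\rho .
\end{equation}
To see this, choose $j$ with $2\rho<2^j\le4\rho$. Then $r-2^j>\rho$, so $\dist(s,2^j\Z)\le\rho$. The closed intervals of radius $\rho$ about the points of $2^j\Z$ are disjoint, and by continuity $s$ stays in one of them.

Now take an arc of $(S)$ with $R_1\le\rho$, and an interval $[t_0,t_3]$ on which $-\theta\psi(x)>14\rho$. We claim that
\begin{equation}\label{eq:push}
\int_{t_0}^{t_3}v\,dt\le14\rho .
\end{equation}
On a subinterval where $y_3>5\rho$, property \eqref{eq:lock} applies to $y_1$. Since $v\le\dot y_1$, the integral of $v$ there is at most $2\rho$. Using $y_2$, the same holds on a subinterval where $y_3<-5\rho$.

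On a subinterval $[s,t]$ where $|y_3|\le9\rho$, we have $-\theta\psi(x)-|y_3|>5\rho$. Applying \eqref{eq:lock} to $y_1+y_2+y_3$ gives
\[
y_3(t)-y_3(s)+2\int_s^tv\le2\rho .
\]
Hence $\int_s^tv\le10\rho$. The same inequality shows that, within $[t_0,t_3]$, the state $y_3$ can rise neither from $6\rho$ to $9\rho$ nor from $-8\rho$ to $-5\rho$.

Let $t_1$ be the first time in $[t_0,t_3]$ with $y_3\le6\rho$, and $t_2$ the first with $y_3\le-8\rho$. Either is set equal to $t_3$ if it does not exist. Then $y_3>6\rho$ on $(t_0,t_1)$, $|y_3|\le9\rho$ on $(t_1,t_2)$, and $y_3<-5\rho$ on $(t_2,t_3)$. The three bounds add up to \eqref{eq:push}.

Thus Lemma~\ref{lem:stab} applies with $\varepsilon=14\rho/\theta$ whenever $\rho\le\rho_0:=\theta\varepsilon_0/14$. It gives $D\le KR_1$ for $R_1\le\rho_0$. By convexity and coercivity, $|x|\le K(1+\psi(x)^+)$. Every arc therefore satisfies $D\le K(1+R_1)$, which covers the case $R_1>\rho_0$.

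For a feasible arc, \eqref{eq:push} is available for all $\rho>0$. Hence $v=0$ a.e. on $\{\psi(x)<0\}$, and the trace is admissible.

\subsection*{3) Every admissible process has a lift}

Let $(x,u)$ be admissible, with reaction $v$. Extend $d:=-\psi(x(\cdot))$ to a nonnegative $\Lambda$-Lipschitz function on $\R$ with compact support. Let $I_1,I_2,\dots$ be the components of $\{d>0\}$, listed by nonincreasing length. Write $I_i=(s_i,s_i+\ell_i)$, and let $I_i^1,\dots,I_i^4$ be its consecutive quarters. Let $\lambda_i$ be the power of two in $(\ell_i/16,\ell_i/8]$, and put
\[
\sigma_i:=4\lambda_i/\ell_i\in(\tfrac14,\tfrac12].
\]
We shall construct Lipschitz functions whose slopes are, almost everywhere, as follows:
\[
\begin{array}{c|ccccc}
 & I_i^1&I_i^2&I_i^3&I_i^4&\{d=0\}\\ \hline
\dot y_1&0&0&\sigma_i&\in[1,3]&\in[1,3]\\
\dot y_2&\in[1,3]&\sigma_i&0&0&\in[1,3]\\
\dot y_3&\sigma_i&-\sigma_i&-\sigma_i&\sigma_i&0
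\end{array}
\]
In addition, we require
\begin{equation}\label{eq:lattice}
y_1\in\lambda_i\Z\ \text{ on }I_i^1\cup I_i^2,\qquad y_2\in\lambda_i\Z\ \text{ on }I_i^3\cup I_i^4,\qquad y_3=0\ \text{ on }\{d=0\}.
\end{equation}
These conditions define $y_3$. If $\tilde y_1$ is the function $y_1$ for the reflected intervals $-I_i$, we may take $y_2(t)=-\tilde y_1(-t)$. It remains to construct $y_1$. The difficulty is to meet infinitely many lattice conditions with a bounded slope.

\emph{Reserving time for the corrections.} Let
\[
A:=\R\setminus\bigcup_i\big(I_i^1\cup I_i^2\cup I_i^3\big),\qquad V_i:=(s_i-\ell_i,s_i).
\]
An interval $I_j$ that meets $V_i$ does so in a final segment of $I_j$, and at least a quarter of that segment lies in $I_j^4\subset A$. Hence $|A\cap V_i|\ge\ell_i/4$.

Fix the first $N$ intervals. We choose pairwise disjoint sets $E_i\subset A\cap V_i$ with $|E_i|=\lambda_i$, in the order $i=N,\dots,1$. This is the selection from small to large used to show that Carleson families are sparse \citep[see][]{LN}. Suppose that $j>i$ and that $V_j$ meets $V_i$. Since $\ell_j\le\ell_i$, we have $s_i-\ell_i<s_j<s_i+\ell_i$. As $I_j$ is disjoint from $I_i$, this forces $I_j\subset V_i$. These intervals $I_j$ have total length at most $\ell_i$, so the sets already chosen occupy at most $\ell_i/8$ of $V_i$. At least $\ell_i/8\ge\lambda_i$ of $A\cap V_i$ is left for $E_i$.

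\emph{Rounding.} Choose also an interval $E_i'\subset I_i^4$ of length $\lambda_i$, and put
\[
\chi_i(t):=\int_{-\infty}^t\big(\mathbf 1_{E_i}-\mathbf 1_{E_i'}\big)\,ds .
\]
Then $\chi_i(s_i)=\lambda_i$, and $\chi_i$ vanishes outside $(s_i-\ell_i,s_i+\ell_i)$. For $j<i$ we have $|s_j-s_i|\ge\ell_i$, and so $\chi_i(s_j)=0$.

Fix a Lipschitz function $y^0$ with slope $2$ on $A$ and with the slopes prescribed for $y_1$ off $A$. Choose $c_1,\dots,c_N\in[-\frac12,\frac12]$ successively, so that $y^0+\sum_{j\le i}c_j\chi_j$ takes a value in $\lambda_i\Z$ at $s_i$. Later terms do not change this value. Hence $y^N:=y^0+\sum_{i\le N}c_i\chi_i$ satisfies the first $N$ lattice conditions. Each time lies in at most one $E_i$ and at most one $E_i'$. The slope of $y^N$ therefore lies in $[1,3]$ on $A$, and is unchanged off $A$.

If there are finitely many intervals, this gives $y_1$. Otherwise, the functions $y^N$ are $3$-Lipschitz and coincide far to the left, so a subsequence converges locally uniformly. The slope bounds and the lattice conditions pass to the limit, which we take as $y_1$.

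\emph{Feasibility.} The controls $a_i=\dot y_i$ satisfy the bounds defining $W$, because $v\le1$, and $v=0$ on $\{d>0\}$. For the state constraint, note that $\kappa(r,s)=0$ if $r\le0$, and also if $r\le\lambda_i$ and $s\in\lambda_i\Z$.

On $\{d=0\}$, all three $\kappa$-terms have first argument zero. On the first half of $I_i$ we have $0\le y_3\le\lambda_i$, and on the second half $0\le-y_3\le\lambda_i$. By \eqref{eq:lattice}, the first two $\kappa$-terms vanish. For the third, observe that
\[
\theta d(t)\le\tfrac18\dist(t,\partial I_i)\le\lambda_i\qquad(t\in I_i).
\]
On $I_i^1\cup I_i^4$ we have $|y_3|=\sigma_i\dist(t,\partial I_i)\ge\theta d$. On $I_i^2\cup I_i^3$ the sum $y_1+y_2+y_3$ is constant, and its value at the midpoint lies in $\lambda_i\Z$. In both cases the third term vanishes. The restriction to $[0,1]$ is thus a lift, and part 1 is proved.

\subsection*{4) Smoothing the state constraint}

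Let $Z:=\{\varphi\le0\}$ and $d_Z:=\dist(\cdot,Z)$. By \citet[Chapter~VI, Theorem~2]{Stein}, there is a function $\Delta$, smooth off $Z$, such that
\[
K^{-1}d_Z\le\Delta\le Kd_Z,\qquad |\nabla\Delta|\le K,\qquad |\nabla^2\Delta|\le K/d_Z ,
\]
the last two bounds holding off $Z$. The function $\Delta^{1+\beta}$ has gradient $O(d_Z^\beta)$ everywhere and Hessian $O(d_Z^{\beta-1})$ off $Z$. It is therefore $C^{1,\beta}$: use the Hessian bound when $|z-z'|<d_Z(z)/2$, and the gradient bound otherwise.

Replacing $\varphi$ by $\Delta^{1+\beta}$ does not change the feasible arcs. Since $Z\subset C\times\R^3$ and $\kappa$ is globally Lipschitz, $\varphi\le Kd_Z$ on $\{d_Z\le1\}$. An arc with small new residual $\rho$ thus has old residual at most $K\rho^{1/(1+\beta)}$. Part 2 follows from part 1. \qed

\section{Proofs of Theorems~\ref{th:lower}, \ref{th:explicit} and~\ref{th:example}}\label{sec:pf2}

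We rearrange the control of a lift on a short interval, by the classical chattering construction \citep[see][]{Warga}. To first order, the state of an ordinary system at the end of the interval does not depend on the order in which control values are used. The state of a sweeping process does.

\subsection*{1) Rearranging a feasible arc}

Let $(z,w)$ be a feasible arc of a reformulation, and let $T=[\tau,\tau+\delta]\subset[0,1]$. Divide $T$, up to a null set, into finitely or countably many intervals of length at most $\delta^2$. Let $\pi:T\to T$ carry the normalized Lebesgue measure of each of these intervals to that of $T$. Put $\tilde w=w\circ\pi$ on $T$ and $\tilde w=w$ elsewhere. Let $\tilde z$ solve \eqref{eq:arc} with control $\tilde w$ and $\tilde z(0)=z(0)$. The constants in this step depend only on the system and on a bound for $|z|$ and $|w|$.

For a continuous function $\Phi$ and $s\in[0,1]$,
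\begin{equation}\label{eq:avg}
\int_\tau^{\tau+s\delta}\Phi(\tilde w)\,dt=s\int_T\Phi(w)\,dt+O\big(\delta^2\|\Phi(w)\|_{L^\infty}\big),
\end{equation}
because the time $\tau+s\delta$ cuts at most one of the small intervals.

We have $\tilde z=z$ on $[0,\tau]$. For small $\delta$, the solution $\tilde z$ exists on $T$, and both $z$ and $\tilde z$ stay within $O(\delta)$ of $z(\tau)$ there. Apply \eqref{eq:avg} to $\Phi=F(z(\tau),\cdot)$. This gives
\begin{equation}\label{eq:chord}
\tilde z(\tau+s\delta)=z(\tau)+s\zeta+O(\delta^2),\qquad \zeta:=z(\tau+\delta)-z(\tau)=O(\delta).
\end{equation}
By Gronwall's lemma, $\tilde z$ extends to $[0,1]$, and $\tilde z-z=O(\delta^2)$ on $[\tau+\delta,1]$. Consequently, all constraints outside $T$, including the endpoint constraint, are violated by at most $O(\delta^2)$.

Preimages of null sets under $\pi$ are null. For a.e. $t\in T$, therefore,
\[
G(\tilde z(t),\tilde w(t))\le G\big(z(\pi(t)),w(\pi(t))\big)+K\delta\le K\delta .
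\]
Finally, by \eqref{eq:chord},
\begin{equation}\label{eq:phi}
\|\varphi(\tilde z)^+\|_C\le\max_{0\le s\le1}\varphi(z(\tau)+s\zeta)^++O(\delta^2).
\end{equation}
Since $\varphi\le0$ at both ends of this chord, the maximum is $O(\delta)$. Suppose that $\varphi$ is a maximum of finitely many $C^{1,\beta}$ functions. Each of them differs on the chord from its affine interpolant by $O(\delta^{1+\beta})$, so the maximum in \eqref{eq:phi} is $O(\delta^{1+\beta})$. For $C^1$ functions the same argument gives $o(\delta)$, uniformly over bounded $z$.

Suppose only that $\varphi$ is directionally differentiable, and keep $z_0=z(\tau)$ fixed. The Lipschitz property and the compactness of the unit sphere give
\[
\varphi(z_0+\eta)=\varphi(z_0)+\varphi'(z_0;\eta)+o(|\eta|)
\]
\citep[see][]{Shapiro}. As $\varphi'(z_0;\cdot)$ is positively homogeneous, we obtain, uniformly in $s\in[0,1]$,
\[
\varphi(z_0+s\zeta)=(1-s)\varphi(z_0)+s\varphi(z_0+\zeta)+o(\delta)\le o(\delta).
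\]

\subsection*{2) Detecting a reaction inside $C$}

There is $c_1>0$ such that, for continuous $x$, for $u$ with values in $U$, and for $0\le t_1<t_2\le1$,
\begin{equation}\label{eq:detect}
D(x,u)\ge c_1\min\Big\{\min_{[t_1,t_2]}\big(-\psi(x)\big),\ \Big|x(t_2)-x(t_1)-\int_{t_1}^{t_2}f(x,u)\,dt\Big|\Big\}.
\end{equation}
We may suppose that $x$ lies in $C$ on $[t_1,t_2]$. Let $(\bar x,\bar u)$ be admissible and at distance $\epsilon$ from $(x,u)$. If $\bar x$ touches $\partial C$ during $[t_1,t_2]$, the first entry of the minimum is at most $K\epsilon$. Otherwise $\dot{\bar x}=f(\bar x,\bar u)$ there, and the second entry is at most $K\epsilon$.

\subsection*{3) Proof of Theorem~\ref{th:lower}}

By H5, there are $c_0>0$ and a closed ball $V$ about $\xi$ on which
\[
h(\cdot,u_\pm)<0,\qquad \pm\langle\nabla\psi,f(\cdot,u_\pm)\rangle\ge c_0,\qquad \langle\nabla\psi,\nabla\psi(\xi)\rangle\ge1 .
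\]
Choose $\delta_0\in(0,1-\tau)$ with $2M\delta_0$ smaller than the radius of $V$, and put $\delta_k=2^{-k}\delta_0$. Choose $\gamma\in(0,\frac14)$ so small that
\[
c_2:=\big\langle\nabla\psi(\xi),\ (1-2\gamma)f(\xi,u_+)+2\gamma f(\xi,u_-)\big\rangle>0 .
\]
Follow the process in H5 until time $\tau$. Then use $u_-$ on the intervals $(\tau+(1-\gamma)\delta_k,\tau+\delta_k]$, $k\ge0$, and $u_+$ on the rest of $[\tau,\tau+\delta_0]$. Afterwards, continue as in Section~\ref{sec:ass}. The resulting process $(x,u)$ stays in $V$ during $[\tau,\tau+\delta_0]$, and so is admissible.

In $[\tau,\tau+\delta_k]$, the control $u_-$ is used for a total time $2\gamma\delta_k$. On the last piece, of length $\gamma\delta_k$, the function $\psi(x)$ decreases at rate at least $c_0$. Hence
\begin{equation}\label{eq:two}
\psi(x(\tau+\delta_k))\le-c_0\gamma\delta_k,\qquad
\int_\tau^{\tau+\delta_k}\langle\nabla\psi(\xi),f(\xi,u)\rangle\,dt=c_2\delta_k .
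\end{equation}
Thus the state moves inwards, although the mean drift points outwards.

Given a lift, apply Step~1 with $\delta=\delta_k$. Use $\lceil1/\delta\rceil$ equal subintervals, each mapped affinely onto $T$. The resulting arc $(z_k,w_k)$ satisfies b), c), d) and the first inequality in a).

Put $t_1=\tau+\delta/2$ and $t_2=\tau+\delta$. By \eqref{eq:chord}, \eqref{eq:two} and the convexity of $\psi$,
\[
\psi(x_k)\le-\tfrac12c_0\gamma\delta+O(\delta^2)\quad\text{on }[t_1,t_2].
\]
By \eqref{eq:avg}, \eqref{eq:chord} and \eqref{eq:two},
\[
\Big\langle\nabla\psi(\xi),\int_{t_1}^{t_2}f(x_k,u_k)\,dt-x_k(t_2)+x_k(t_1)\Big\rangle
=\tfrac12c_2\delta-\tfrac12\langle\nabla\psi(\xi),x(t_2)-\xi\rangle+O(\delta^2).
\]
The inner product on the right is nonpositive, since $x(t_2)\in C$. Now \eqref{eq:detect} gives $D(x_k,u_k)\ge c\delta_k$ for large $k$, with $c$ independent of the reformulation.

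If $p<\infty$ and $\varphi$ is directionally differentiable, then b)--d) give $R_p(z_k,w_k)=o(\delta_k)$. This excludes order $1$. \qed

\subsection*{4) Proof of Theorem~\ref{th:explicit}}

System $(S_0)$ is clearly a reformulation. In $(S_1)$ we have $\min\{v,-\psi(x)\}\le G$, so feasible arcs have admissible traces. A lift is obtained by taking $a=0$ at contact times and $a=1$ elsewhere.

Let $R_p\le\rho$, with $\rho>0$ small. For $(S_0)$, put $\varepsilon=\sqrt\rho$. On an interval where $\psi(x)<-\varepsilon$, we have $\int v\le\rho/\varepsilon=\varepsilon$. Lemma~\ref{lem:stab} gives order $1/2$.

For $(S_1)$, put $\varepsilon=\rho^{1/(1+1/p)}$. On an interval where $\psi(x)<-\varepsilon$, the inequality $v>\varepsilon$ implies $G>\varepsilon$. This happens on a set of measure at most $\rho^p/\varepsilon^p=\varepsilon$ if $p<\infty$, and on a null set if $p=\infty$. Since $v\le1$, we get $\int v\le2\varepsilon$ on that interval. Lemma~\ref{lem:stab}, applied with $2\varepsilon$, gives the stated order.

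Assume now H5, and take $V,c_0,\delta_0$ as in Step~3. For small $\delta>0$, we build an arc of $(S_0)$. Follow the process in H5 until time $\tau$, and put $v=\delta$ on $[\tau,\tau+\delta_0]$. On this interval, use $u_-$ until $\psi(x)=-2\delta$, then $u_+$ until $\psi(x)=-\delta$, and repeat. For small $\delta$ the state stays in $V$, and $\psi(x)$ moves in the intended direction at a rate between $c_0/2$ and $\Lambda$. So there are finitely many switches. After time $\tau+\delta_0$, continue with a true sweeping process as in Section~\ref{sec:ass}.

This arc has $R_p\le2\delta^2$. On $[\tau+\delta_0/2,\tau+\delta_0]$ we have $\psi(x)\le-\delta$, and the second entry in \eqref{eq:detect} equals
\[
\delta\,\Big|\int_{\tau+\delta_0/2}^{\tau+\delta_0}\nabla\psi(x)\,dt\Big|\ \ge\ \frac{\delta\,\delta_0}{2|\nabla\psi(\xi)|}.
\]
Hence $D\ge c\delta$ for some $c>0$, which excludes every order above $1/2$. \qed

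\subsection*{5) Proof of Theorem~\ref{th:example}}

The control $u^*$ has the trajectory $x^*(t)=1+\int_0^tu^*$. It takes values in $[\frac34,1]$, and $x^*(1/k)=1$ for all $k\ge1$. For any admissible process, the monotonicity of the normal cone gives $|x(1)-x^*(1)|\le\|u-u^*\|_{L^1}$. Since $1-u^*u=|u-u^*|$, we obtain
\[
J(x,u)\ge1+\|u-u^*\|_{L^1},\qquad J(x^*,u^*)=1 .
\]
This proves the first assertion.

Let $\delta=1/k$. Consider the control equal to $1$ on $(0,\delta/2)$, to $-1$ on $(\delta/2,\delta)$, and to $u^*$ afterwards. Its trajectory stays at $1$ until time $\delta/2$, descends to $1-\delta/2$, and equals $x^*-\delta/2$ on $[\delta,1]$. Take a lift bounded independently of $k$.

Apply Step~1 with $\tau=0$ and the intervals $T_j$, $j\ge k$, whose lengths are at most $\delta^2$. Let $\pi$ map the left half of each $T_j$ affinely onto $(\delta/2,\delta)$, and its right half affinely onto $(0,\delta/2)$. The trace of the rearranged arc has control exactly $u^*$, so its cost is
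\[
J=\tilde x(1)=1-\tfrac12\delta+O(\delta^2).
\]
By Step~1, the penalty terms add up to
\[
O\Big(\delta\int_0^\delta\nu\,dt\Big)+O(\delta^2)+o(\delta)=o(\delta).
\]
The penalized cost is therefore less than $1$ for large $k$. \qed

\section{Conclusion}

Under H1--H5, a linear error bound for a reformulated sweeping process requires either the $L^\infty$ norm, among the $L^p$ norms of the mixed constraint, or a state constraint that is not directionally differentiable. Each option can be realized, the first by $(S_1)$ and the second by $(S)$. With $C^{1,1}$ state constraints, the product constraint of \citet{CKS} has the best possible order for $p=1$, and can be improved for every $p>1$.

We do not know whether fewer than three auxiliary states suffice in Theorem~\ref{th:comb}. We have also left open the optimal orders for sweeping sets with corners, and for problems in which $h$ itself is non-regular.

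\end{document}
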